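# Empirical φ\*-discrepancies without self-normalization: exponential bounds for arbitrary laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exponential bounds of Bertail, Gautherat and Harari-Kermadec for quasi-empirical likelihood come from the χ² part of the discrepancy. We ask whether this part is needed, and show that it is enough for the cost $b=\varphi^*(-1)$ of giving weight zero to one observation to be finite. For every such discrepancy and every i.i.d. sample in $\mathbb R^q$, without moment or symmetry assumptions, we bound the tail of the statistic above and below by the Cramér rate of a single real-valued sum. The bounds hold at thresholds above a large multiple of $qb$, up to an arbitrarily small relative change in the rate and in its argument. The remaining factors depend neither on the sample size, nor on the law, nor on the discrepancy. Over symmetric laws we obtain the exact worst-case exponent of every discrepancy, and the worst-case coverage is zero when $b=\infty$. One fixed discrepancy has the full Wilks exponent over these laws and inherits the Bartlett correction of empirical likelihood.

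## 1 Introduction

Empirical likelihood (Owen, 2001) measures how far the empirical distribution must be reweighted to satisfy a moment constraint. The Kullback divergence can be replaced by any convex discrepancy $\varphi^*$. In regular cases all these statistics have the same χ² limit, but their finite-sample behaviour differs. In particular, the coverage of empirical likelihood is limited by the convex hull of the data (Tsao, 2004).

Bertail, Gautherat & Harari-Kermadec (2005), henceforth BGH, mix the Kullback divergence with a proportion $\varepsilon$ of χ². Their statistic $\beta_n$ is then at most $1/(2\varepsilon)$ times a squared self-normalized sum. For symmetric laws in $\mathbb R^q$ this gives $\Pr(\beta_n>\eta)\le 2qe^{-\varepsilon\eta/q}$, and they have a related bound under a fourth moment. The argument needs $\varphi''$ to be bounded away from zero. It says nothing about relative entropy or the Hellinger distance, and it degenerates for the values $\varepsilon\to0$ at which BGH prove Bartlett-correctability.

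Self-normalized sums themselves are well understood. Pinelis (1994) compares them with the χ² law under symmetry. Shao (1997) and Jing, Shao & Zhou (2008) obtain their logarithmic asymptotics in dimension one without moments, and Dembo & Shao (2006) treat a fixed dimension. Relative-error results are given by Jing, Liu, Wang & Zhou (2026) and Liu, Shao, Shi & Xu (2026). Outside the quadratic case, sample-size-free bounds are known for one-parameter empirical likelihood of nonnegative variables (Ming et al., 2026) and for one-parameter exponential families. For the latter, and for logistic regression, see Chardon, Pathak & Zhivotovskiy (2026). With several parameters, the usual mixture argument for exp-concave functions costs a term $q\log n$ (Cover, 1991; Blum & Kalai, 1999).

Our question is the following. *Is self-normalization the reason why a discrepancy has exponential bounds? If not, what is, and what determines the exponent?*

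The relevant property turns out to be $b=\varphi^*(-1)<\infty$. The statistic is a supremum over $\lambda\in\mathbb R^q$ of i.i.d. sums. We prove that, when $b<\infty$ and the threshold is large compared with $qb$, it has essentially the logarithmic tail of the worst single sum, whatever the law. No covariance matrix, eigenvalue bound or covering number appears in the proof.

The method is to draw $\lambda$ from a posterior built on a small random subsample, and to test it on the other observations. Training-sample posteriors go back to Berger & Pericchi (1996), and the hold-out test is that of Wasserman, Ramdas & Balakrishnan (2020). The new step is Lemma 2: keeping a fraction $\delta$ of the data lowers the expected posterior density, at every point, by a factor no smaller than $\delta^{13q}$. It is a smooth analogue of the sampling argument of Clarkson & Shor (1989).

Part 2 fixes the notation and gives examples. Part 3 states the bounds for an arbitrary law. Part 4 treats symmetric laws and Bartlett-correctability. Part 5 contains numerical comparisons and the limits of the results. The proofs are in the appendix.

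## 2 Empirical φ\*-discrepancies and the cost of a zero weight

### 2.1 Notations

We make a single assumption on the discrepancy.

**H.** The function $\varphi:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous, and $\varphi(x)=x^2/2+o(x^2)$ as $x\to0$.

Let $Z_i=f(X_i,\theta)$, $1\le i\le n$, be i.i.d. with law $\mathbb P$ on $\mathbb R^q$. Put $\rho(y)=y-\varphi(-y)$. This function is concave, with $\rho(0)=0$ and $\rho'(0)=1$. We work with the dual form of the empirical discrepancy, which is equation (3) of BGH after a change of sign:
$$\beta_n=\beta_n(\theta)=\sup_{\lambda\in\mathbb R^q}\sum_{i=1}^n\rho(\lambda'Z_i).$$
The confidence region is $\mathscr C_n(\eta)=\{\theta:\beta_n(\theta)\le\eta\}$.

In the primal problem, a relative weight $w$ costs $\varphi^*(w-1)$. Deleting an observation therefore costs
$$b=\varphi^*(-1)=\sup_y\rho(y)\in(0,\infty].$$
When $b<\infty$ we define, for $x>0$ and with $e^{-\infty}=0$,
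$$J_\lambda(x)=\sup_{s>0}\big\{sx-\log E\,e^{s\rho(\lambda'Z_1)}\big\},\qquad J(x)=\inf_{\lambda\in\mathbb R^q}J_\lambda(x).$$
Thus $J_\lambda$ is the Cramér rate of one real-valued sum. The function $J$ is nondecreasing, with values in $[0,\infty]$.

### 2.2 Basic examples

* **Kullback:** $\rho(y)=\log(1+y)$ and $b=\infty$.
* **χ²:** $\rho(y)=y-y^2/2$ and $b=1/2$. Here $2\beta_n$ is the squared self-normalized sum.
* **Quasi-Kullback,** $0<\varepsilon<1$: $\rho(y)=\varepsilon(y-y^2/2)+(1-\varepsilon)\log(1+y)$ and $b=\sqrt\varepsilon-\frac12+(1-\varepsilon)\log(1+\varepsilon^{-1/2})$.
* **Cressie–Read,** $0<\kappa<1$: $\rho(y)=\kappa^{-1}\{1-(1+(1-\kappa)y)^{-\kappa/(1-\kappa)}\}$ and $b=1/\kappa$. The Hellinger distance is $\kappa=1/2$. Relative entropy is the limit $\kappa=1$, with $\rho(y)=1-e^{-y}$.
* **Clipped Kullback:** $\rho(y)=\log(1+\min(y,1))$ and $b=\log2$. The cost of a weight $w$ is the Kullback cost for $w\ge1/2$, and $\log 2-w$ for $0\le w\le1/2$.

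In each case $\rho=-\infty$ to the left of its natural domain. In the last two examples, no multiple of the squared self-normalized sum dominates $\beta_n$ uniformly in $n$. For the data $Z_i=M^i$ with $M$ large, that square is close to $1$, while $\beta_n=nb$.

## 3 Exponential bounds for an arbitrary law

**Theorem 1** *Assume* **H** *and $b<\infty$. Let $0<\delta\le1/10$ and $\eta\ge 6b\,(q+\log(1/\delta))/\delta$. For every law $\mathbb P$ on $\mathbb R^q$ and every $n$,*
$$\Pr(\beta_n>\eta)\le\delta^{-26q}\exp\Big\{-(1-6\delta)\,n\,J\Big((1-3\delta)\frac\eta n\Big)\Big\}.$$

The rate cannot be improved for any law, as the next result shows.

**Theorem 2** *Assume* **H** *and $b<\infty$. Let $0<\delta\le1$ and $\eta\ge208\,b/\delta^3$. For every law $\mathbb P$ on $\mathbb R^q$ and every $n$,*
$$\Pr(\beta_n>\eta)\ge e^{-30/\delta}\exp\Big\{-(1+\delta)\,n\,J\Big((1+2\delta)\frac\eta n\Big)\Big\}.$$

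Theorem 2 is a uniform version of Cramér's lower bound, and the substance lies in Theorem 1. The law need not be centered or of full rank, and it may change with $n$. For a fixed law, the two theorems give $n^{-1}\log\Pr(\beta_n>nx)\to-J(x)$ at every continuity point $x>0$ of $J$.

**Remark 1** Csiszár (1984) bounds the probability that the empirical measure falls in a convex set by the Sanov rate, with no prefactor. The event $\{\beta_n>\eta\}$ is instead a union of half-spaces indexed by $\mathbb R^q$. Theorem 1 says that this union behaves as if it had $\delta^{-26q}$ members.

**Remark 2** The proofs of Theorems 1 and 2 use only that $\rho$ is concave, bounded above, finite near $0$ and zero at $0$. They therefore apply to the maximal decrease of the empirical risk, from $\lambda=0$, for any finite nonnegative convex margin loss. Examples are the hinge, logistic and probit losses.

Two moments are enough to recover the exponent of Wilks' theorem in the whole moderate range, with growing dimension.

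**Corollary 1** *Assume* **H** *and $b<\infty$. Let $\mathbb P_n\neq\delta_0$ be centered laws on $\mathbb R^{q_n}$ with finite second moments. Suppose that the variables $(v'Z)^2/E(v'Z)^2$ are uniformly integrable, over all $n$ and all $v$ with $E(v'Z)^2>0$, where $Z\sim\mathbb P_n$. If $\eta_n/q_n\to\infty$ and $\eta_n/n\to0$, then*
$$\log\Pr(\beta_n>\eta_n)\sim-\eta_n .$$

## 4 Symmetric laws and Bartlett-correctability

Let $\mathcal S_q$ be the set of laws on $\mathbb R^q$ under which $Z$ and $-Z$ have the same distribution. Define
$$c=c(\varphi)=\sup\big\{t>0:\ e^{t\rho(y)}+e^{t\rho(-y)}\le2\ \text{ for all }y\big\},\qquad\sup\emptyset=0.$$
Inequalities of this form describe the nonnegative bets against symmetry (Ramdas et al., 2020). A Taylor expansion at $0$ gives $c\le1$, and clearly $c\le(\log2)/b$.

**Theorem 3** *Assume* **H**.

**a)** *If $n\ge q$ and $\eta<qb$, then $\sup_{\mathbb P\in\mathcal S_q}\Pr(\beta_n>\eta)=1$. When $b=\infty$, this holds for every $\eta$.*

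**b)** *If $b<\infty$, then $c>0$, and for all $n$, all $\mathbb P\in\mathcal S_q$ and all $\eta\ge qb$,*
$$\Pr(\beta_n>\eta)\le\Big(\frac{e\eta}{qb}\Big)^{64q}e^{-c\eta}.$$
*For $q=1$ we also have $\Pr(\beta_n>\eta)\le2e^{-c\eta}$ for all $\eta>0$.*

**c)** *The exponent is exact: for each $q$,*
$$\lim_{\eta\to\infty}\frac1\eta\log\ \sup_{n}\sup_{\mathbb P\in\mathcal S_q}\Pr(\beta_n>\eta)=-c .$$

So a discrepancy has exponential bounds over $\mathcal S_q$ if and only if $\varphi^*(-1)<\infty$. Part a) also shows that a condition of the form $\eta\gtrsim qb$ is needed. When $c=1$, the χ² limit forces a prefactor of order at least $\eta^{q/2-1}$, so its degree must grow linearly with $q$. For the χ² discrepancy, the bound for $q=1$ is the classical one (Efron, 1969).

**Proposition 1** *We have $c=\kappa\log2$ for Cressie–Read with $0<\kappa\le1$, $c=\min(1,(\log2)/b)$ for quasi-Kullback, and $c=1$ for χ² and for clipped Kullback.*

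In BGH, Bartlett-correctability is proved for $\varepsilon\to0$, whereas a useful exponential bound requires $\varepsilon$ fixed. Clipped Kullback has both properties. Write $\beta_n^\flat$ for its statistic and $\beta_n^0$ for that of empirical likelihood.

**Proposition 2** *Let $q$ and $\mathbb P$ be fixed, with $E\|Z_1\|^6<\infty$ and $EZ_1Z_1'$ of rank $q$. Fix $\eta_0>0$. Outside an event of probability $O(n^{-2})$, the inequalities $\beta_n^\flat\le\eta$ and $\beta_n^0\le\eta$ are equivalent for all $\eta\le\eta_0$.*

Under these conditions, suppose that Bartlett-corrected empirical likelihood with a bounded threshold has coverage error $O(n^{-2})$ (DiCiccio, Hall & Romano, 1991). Then the same correction gives the same order for $\beta_n^\flat$.

## 5 Discussion

### 5.1 Non-asymptotic comparisons

Table 1 gives thresholds that guarantee 95% coverage for $q=1$, for every $n$ and every symmetric law. The asymptotic threshold is $1.92$.

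| Discrepancy | $b$ | $c$ | $\eta$ from Theorem 3 | $\eta$ from BGH |
|---|---|---|---|---|
| χ² | 0.5 | 1 | 3.69 | 3.69 |
| Clipped Kullback | 0.693 | 1 | 3.69 | none |
| Relative entropy | 1 | 0.693 | 5.33 | none |
| Quasi-Kullback, $\varepsilon=0.1$ | 1.100 | 0.630 | 5.86 | 36.9 |
| Hellinger | 2 | 0.347 | 10.65 | none |
| Kullback | ∞ | 0 | none exists | none |

Table 1: Guaranteed thresholds, rounded upwards.

### 5.2 Limits of the results

The constants 26 and 64 are not optimized. For $q\ge2$ our bounds identify the exponent and the order of the dimension term, but they are too large for calibration at usual levels. Theorems 1 and 2 match on the logarithmic scale only, and up to a small change in the argument of $J$. When $b=\infty$ we prove failure in the worst case, and make no claim about the tail under a given law.

## A Proofs of the main results

A *$p$-sample* of a finite set keeps each element independently with probability $p$.

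### A.1 Some bounds for products of concave functions

**Lemma 1** *Let $k$ be Lipschitz on $\mathbb R$, positive and concave on an open interval $I$, and zero outside $I$. Let $\mu$ be a compactly supported log-concave probability density with $m=\int k\mu>0$. Let $Y$ have density $k\mu/m$. Then*
$$\int_{I^c}\mu\le6\,\ell,\qquad\text{where }\ \ell=\operatorname{Cov}\big(Y,-k'(Y)/k(Y)\big).$$

**Proof.** By reflection, it is enough to show that the mass $o$ of $\mu$ to the left of $I$ is at most $3\ell$. We may assume that the left endpoint of $I$ is $0$.

For $x\le y$ and $t\ge0$, log-concavity gives $\mu(x-t)\mu(y)\le\mu(x)\mu(y-t)$. Integrating in $t$, we get $o\,\mu(y)\le\mu(x)$ for $0\le x\le y$. Hence the nonincreasing function $\bar\mu(x)=\sup_{y\ge x}\mu(y)$ satisfies $o\bar\mu\le\mu\le\bar\mu$ on $I$.

For $0<x<y$ in $I$, put $u_y(x)=(y-x)\{k'(x)/k(x)-k'(y)/k(y)\}$. This is nonnegative and nonincreasing in $x$, and
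$$m^2\ell=\int_Ik(y)\mu(y)\int_0^yu_y(x)k(x)\mu(x)\,dx\,dy.\tag{1}$$
Let $K(y)=\int_0^yk$. Since $k(0)=0$, integration by parts gives
$$\int_0^yu_yk=K(y)-\frac{k'(y)}{k(y)}\int_0^yK .$$
We claim that this is at least $\frac23K(y)$. This is clear if $k'(y)\le0$. Otherwise $k'(x)\ge k'(y)>0$ for $x\le y$. Bounding $k$ by its tangent at $x$ gives $K(x)\le k(x)^2/(2k'(x))$, and therefore
$$k(y)K(y)=\int_0^y(k'K+k^2)\ge3k'(y)\int_0^yK,$$
which proves the claim.

The functions $u_y$ and $\bar\mu$ are both nonincreasing. Chebyshev's association inequality for the measure $k(x)dx$ on $(0,y)$ yields
$$\int_0^yu_yk\mu\ge o\int_0^yu_yk\bar\mu\ge\frac{2o}3\int_0^yk\bar\mu\ge\frac{2o}3\int_0^yk\mu .$$
Substituting in (1) gives $m^2\ell\ge om^2/3$. ◊

Now let $k\ge0$ be bounded, positive and concave on an open interval $I\ni0$, and zero outside the closure of $I$. Let $\mathbb B$ be a closed ball of $\mathbb R^q$ centered at $0$, and let $(z_i)_{i\in R}$ be finitely many vectors. Write $k_i(\lambda)=k(\lambda'z_i)$. For $T\subset R$ put
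$$N_T=\int_{\mathbb B}\prod_{i\in T}k_i,\qquad\pi_T=\frac1{N_T}\prod_{i\in T}k_i .$$
Each $\pi_T$ is a log-concave probability density on $\mathbb B$.

**Lemma 2** *Let $\lambda\in\mathbb B$ satisfy $\lambda'z_i\in I$ for all $i\in R$. Let $v_i\le B$ be real numbers, with $B\ge0$. If $0<\delta<1$ and $T$ is a $\delta$-sample of $R$, then*
$$E\Big[\pi_T(\lambda)\exp\sum_{i\in R\setminus T}v_i\Big]\ge\delta^{13q}\,\pi_R(\lambda)\exp\Big\{(1-\delta)\Big(\sum_{i\in R}v_i-6qB\Big)\Big\}.$$

**Proof.** We may assume that $k$ is Lipschitz. Indeed, we can replace it by $\min\{k,\,j\operatorname{dist}(\cdot,I^c)\}$ and let $j\to\infty$, since each $\pi_T(\lambda)$ converges.

*i) Deleting one factor.* Fix $T$. Let $U$ have density $\pi_T$, and put $Y_i=U'z_i$. For $a\in\mathbb B$, the field $\pi_T(u)(a-u)$ points inwards on the boundary of $\mathbb B$. The divergence theorem gives $\int\nabla\pi_T(u)'(a-u)\,du\le q$, that is,
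$$\sum_{i\in T}E\Big[\frac{k'(Y_i)}{k(Y_i)}\,(a'z_i-Y_i)\Big]\le q.\tag{2}$$
For $i\in T$ define
$$o_i=\int_{\{k_i=0\}}\pi_{T\setminus i}<1,\qquad r_i=k_i(\lambda)\,E\frac1{k(Y_i)} .$$

First take $a=EU$ in (2). The $i$-th term is then the covariance of Lemma 1, where $\mu$ is the density of $u'z_i$ under $\pi_{T\setminus i}$. This density is log-concave, because marginals of log-concave densities are log-concave (Prékopa, 1973). If $z_i=0$, both the term and $o_i$ vanish. Hence $\sum_{i\in T}o_i\le6q$.

Next take $a=\lambda$. By concavity, $k'(Y_i)(\lambda'z_i-Y_i)\ge k_i(\lambda)-k(Y_i)$. Hence $\sum_{i\in T}(r_i-1)\le q$.

Finally, $E[1/k(Y_i)]=(1-o_i)N_{T\setminus i}/N_T$, so that
$$\frac{\pi_{T\setminus i}(\lambda)}{\pi_T(\lambda)}=\frac{1-o_i}{r_i}.$$

*ii) Varying the sampling rate.* For $\delta\le p\le1$ put
$$u_i=\delta v_i/p,\qquad X_T=\pi_T(\lambda)\exp\Big(-\sum_{i\in T}u_i\Big),\qquad F(p)=EX_T,$$
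where $T$ is now a $p$-sample of $R$. For a fixed set function $g$, we have $p\frac d{dp}Eg(T)=E\sum_{i\in T}\{g(T)-g(T\setminus i)\}$. Taking into account that $u_i$ also depends on $p$,
$$pF'(p)=E\Big[X_T\sum_{i\in T}\Big(1+u_i-e^{u_i}\frac{1-o_i}{r_i}\Big)\Big].$$
Now $e^u/r\ge1+u-\log r\ge2+u-r$. The $i$-th term is therefore at most
$$r_i-1+o_i(2+u_i-r_i)\le r_i-1+o_i(2+\delta B/p).$$
By step i), $pF'(p)\le(13q+6q\delta B/p)F(p)$. Integrating over $[\delta,1]$ gives
$$F(\delta)\ge\delta^{13q}e^{-6qB(1-\delta)}F(1).$$
Multiplying by $\exp\sum_{i\in R}v_i$ completes the proof. ◊

We shall apply Lemma 2 with $k=(1+\tau\rho)_+$. The function $\sum_i\log k_i$ may fall far below $\tau\sum_i\rho(\lambda'z_i)$ when some terms are very negative, or when their sum of squares is large. A first random deletion removes this difficulty.

**Lemma 3** *Let $0<\delta\le1/10$ and $\delta n\ge6(q+\log(1/\delta))$. Let $a_1,\dots,a_n\le1/2$ be real numbers with $\sum a_i\ge\delta q$. Let $D$ be a $\delta$-sample of $\{1,\dots,n\}$ and $R$ its complement. There is a nonrandom $t\in(0,1]$ such that, with $y_i=ta_i$, the event*
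$$\mathcal E=\Big\{y_i\ge-\tfrac12\ \ \forall i\in R,\quad\sum_{R}y_i^2\le q,\quad\sum_{R}y_i\ge(1-\delta)\delta q,\quad|D|\le3\delta n+4q\Big\}$$
*has probability at least $\delta^{4q+2}e^{-q/9}/400$.*

**Proof.** Let $V(t)=\sum_i\min(1/4,t^2a_i^2)$. Take $t=1$ if $V(1)\le q$, and otherwise take $t$ with $V(t)=q$. The set $S=\{i:y_i<-1/2\}$ has at most $4q$ elements, and $\sum_{i\notin S}y_i^2\le q$.

Let $Q$ be the law under which $D$ contains $S$, and contains each other index independently with probability $p_i=\delta(1-y_i)\in[\delta/2,3\delta/2]$. The first two conditions of $\mathcal E$ hold $Q$-almost surely. The sum $X=\sum_Ry_i$ satisfies
$$E_QX=(1-\delta)\sum_{i\notin S}y_i+\delta\sum_{i\notin S}y_i^2\ge(1-\delta)t\delta q+\delta V(t)\ge(1-\delta)\delta q .$$
Here we used $\sum_{i\notin S}y_i\ge t\delta q+|S|/2$, and the fact that $t=1$ or $V(t)=q$.

Let $\xi=X-E_QX$, with variance $\sigma^2$. By independence,
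$$E_Q\xi^4\le\sigma^4\Big(3+\max_{i\notin S}\frac1{p_i(1-p_i)}\Big)\le\frac{5\sigma^4}{2\delta}.$$
If $\sigma>0$, Hölder's inequality gives $(E_Q|\xi|)^2\ge\sigma^6/E_Q\xi^4$. Also $(E_Q|\xi|)^2=4(E_Q\xi_+)^2\le4\sigma^2Q(\xi>0)$. So $Q(\xi\ge0)\ge\delta/10$, and this is trivially true when $\sigma=0$.

Since $E_Q2^{|D\setminus S|}\le e^{3\delta n/2}$, we have $Q(|D\setminus S|>3\delta n)\le e^{-\delta n/2}\le\delta/20$. Thus $Q(\mathcal E)\ge\delta/20$.

Under the original law, the second moment of the density of $Q$ is
$$\delta^{-|S|}\prod_{i\notin S}\Big(1+\frac{\delta y_i^2}{1-\delta}\Big)\le\delta^{-4q}e^{q/9}.$$
The Cauchy–Schwarz inequality concludes the proof. ◊

### A.2 Proof of Theorem 1

Since $\beta_n\le nb$, we may assume $\eta<nb$. Then $\delta n\ge6(q+\log(1/\delta))$. Put
$$x=(1-3\delta)\eta/n,\qquad\tau=\delta q/\eta,\qquad k=(1+\tau\rho)_+ .$$
Note that $\tau b\le1/2$. We may also assume $J(x)>0$, and we fix $0<j<J(x)$.

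For each $\lambda$, choose $s_\lambda>0$ such that
$$v(\lambda,z)=s_\lambda\{\rho(\lambda'z)-x\}+j\quad\text{satisfies}\quad Ee^{v(\lambda,Z_1)}\le1 .$$
Taking the first suitable rational in a fixed enumeration makes $s_\lambda$ measurable.

Fix a ball $\mathbb B$, and define $\pi_T$ as in A.1 with $z_i=Z_i$. Independently of the data, let $D$ be a $\delta$-sample of $\{1,\dots,n\}$, $R$ its complement, and $T$ a $\delta$-sample of $R$. Set
$$\Psi=E_{D,T}\int_{\mathbb B}\pi_T(\lambda)\exp\Big\{\sum_{i\in R\setminus T}v(\lambda,Z_i)\Big\}\,d\lambda .$$
The density $\pi_T$ depends only on $(Z_i)_{i\in T}$, so $E\Psi\le1$ by independence.

Now fix data for which some $\hat\lambda\in\mathbb B$ satisfies $\sum_i\rho(\hat\lambda'Z_i)>\eta$. We bound $\Psi$ from below in three steps.

*i) A good point.* Apply Lemma 3 to $a_i=\tau\rho(\hat\lambda'Z_i)$, and fix $D\in\mathcal E$. Define the concave functions
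$$L(\lambda)=\sum_{i\in R}\rho(\lambda'Z_i),\qquad G(\lambda)=\sum_{i\in R}\log k(\lambda'Z_i).$$
They vanish at $0$, and $G\le\tau L$. At $\lambda_0=t\hat\lambda$, concavity gives $\tau\rho(\lambda_0'Z_i)\ge y_i$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,
$$L(\lambda_0)\ge(1-\delta)\eta,\qquad G(\lambda_0)\ge-q .$$

*ii) A good set.* Let
$$\Gamma=\{\lambda\in\mathbb B:L(\lambda)\ge(1-2\delta)\eta\},\qquad A_w=\{\lambda\in\mathbb B:G(\lambda)\ge-w\}.$$
The set $A_q$ contains a neighbourhood of $0$, and on it $L\ge-q/\tau=-\eta/\delta$. With $\omega=\delta^2/2$, concavity shows that $(1-\omega)\lambda_0+\omega A_q$ is contained in $\Gamma\cap A_q$. Hence
$$\int_\Gamma e^G\ge\omega^qe^{-q}\operatorname{vol}(A_q).$$
Outside $\Gamma$ we have $G\le\tau\eta=\delta q$. Moreover $A_w\subset\max(1,w/q)A_q$, again by concavity. Therefore
$$\int_{\mathbb B\setminus\Gamma}e^G\le e^{\delta q}\int_{\mathbb B}\min(1,e^G)=e^{\delta q}\int_0^\infty e^{-w}\operatorname{vol}(A_w)\,dw\le e^{\delta q}\Big(1+\frac{q!}{q^q}\Big)\operatorname{vol}(A_q).$$
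The last bracket is at most $2$. It follows that
$$\int_\Gamma\pi_R\ge\tfrac14(\delta^2/2)^qe^{-1.1q}.$$

*iii) Subsampling.* Lemma 2 applies to almost every $\lambda\in\Gamma$ with $\pi_R(\lambda)>0$, with $v_i=v(\lambda,Z_i)$ and $B=s_\lambda b+j$. We have
$$\sum_{i\in R}v_i-6qB\ge s_\lambda\{L(\lambda)-nx-6qb\}+j(|R|-6q).$$
The expression in braces is at least $\delta\eta-6qb\ge0$. Also $|R|-6q\ge n-3\delta n-10q\ge(1-5\delta)n$. So the right side of Lemma 2 is at least $\delta^{13q}\pi_R(\lambda)e^{(1-6\delta)nj}$.

Integrating over $\Gamma$, and then over $D\in\mathcal E$, gives
$$\Psi\ge\frac{\delta^{19q+2}}{1600\cdot7^q}\,e^{(1-6\delta)nj}\ge\delta^{26q}e^{(1-6\delta)nj}.$$
By Markov's inequality, the probability that such a $\hat\lambda$ exists is at most $\delta^{-26q}e^{-(1-6\delta)nj}$. Let the radius of $\mathbb B$ tend to infinity, and then let $j\uparrow J(x)$. ◊

### A.3 Proofs of Theorem 2 and Corollary 1

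We use the inequality of Feige (2006): if $Y_1,\dots,Y_n$ are independent and nonnegative with $EY_i\le1$, then $\Pr(\sum Y_i<\sum EY_i+1)\ge1/13$.

**Proof of Theorem 2.** Put $x=(1+2\delta)\eta/n$ and $a=(1+\delta)\eta/n$. Fix $\lambda$ with $H=nJ_\lambda(x)<\infty$. Let $W_i=\rho(\lambda'Z_i)$ and $\Lambda(s)=\log Ee^{sW_1}$, with $\Lambda(0)=\log\Pr(W_1>-\infty)$. Since $H$ is finite, $x\le\operatorname{ess\,sup}W_1\le b$.

Let $Q_s$ be the law with density $e^{l}$ on $\{W_1>-\infty\}$, where $l=sW_1-\Lambda(s)$. Take the smallest $s\ge0$ for which $E_{Q_s}W_1\ge a$. Equality holds if $s>0$. Write $Q$ for the $n$-fold product of $Q_s$, and $l_i$ for the copies of $l$. Then
$$0\le nE_Ql=n\{sa-\Lambda(s)\}\le H-s\delta\eta .$$
Hence $s\le H/(\delta\eta)$. Also $-\Lambda(s)\le H/n\le Hb/\eta$. Together these give $l\le B:=2Hb/(\delta\eta)$.

For real $l$ one has $l^2\le(2+l_+)(l-1+e^{-l})$. Since $E_Qe^{-l}\le1$, it follows that $\operatorname{Var}_Q\sum l_i\le(2+B)H$. By Chebyshev's inequality,
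$$\sum l_i\le H+\sqrt{26(2+B)H}$$
with $Q$-probability at least $25/26$.

Feige's inequality for $Y_i=(b-W_i)/b$ gives $\sum W_i>na-b\ge\eta$ with $Q$-probability at least $1/13$. Changing the measure on the intersection of the two events,
$$-\log\Pr(\beta_n>\eta)\le\log26+H+\sqrt{52H}+H\sqrt{52b/(\delta\eta)}\le(1+\delta)H+30/\delta .$$
Take the infimum over $\lambda$. ◊

**Proof of Corollary 1.** It suffices to show that $J(x)\sim x$ as $x\to0$, uniformly over the laws $\mathbb P_n$. We then apply Theorems 1 and 2 with $\delta$ fixed, and let $\delta\to0$.

For fixed $s>0$,
$$e^{s\rho(y)}=1+sy+\tfrac12(s^2-s)y^2+y^2e_s(y),$$
where $e_s$ is bounded and tends to $0$ at $0$. By uniform integrability,
$$\log Ee^{s\rho(\sigma Y)}=\tfrac12(s^2-s)\sigma^2+o(\sigma^2)\qquad(\sigma\to0),\tag{3}$$
uniformly over the standardized projections $Y$.

If $\lambda'Z=0$ almost surely, then $J_\lambda(x)=\infty$. Otherwise write $\lambda'Z=\sigma Y$, and put $\sigma_0=3\sqrt x$.

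* If $\sigma\le\sigma_0$, the choice $s=1$ gives $J_\lambda(x)\ge x-o(x)$.
* If $\sigma>\sigma_0$, concavity gives $(\sigma_0/\sigma)\rho(\sigma y)\le\rho(\sigma_0y)$. The choice $s=\sigma_0/(2\sigma)$ then gives $J_\lambda(x)\ge-\log Ee^{\rho(\sigma_0Y)/2}=9x/8-o(x)$.

For the reverse bound take $\sigma^2=2x$. By (3), the concave functions $s\mapsto s-x^{-1}\log Ee^{s\rho(\sigma Y)}$ converge pointwise on $(0,\infty)$ to $2s-s^2$. Their suprema therefore converge to $1$. ◊

### A.4 Proof of Theorem 3

**a)** Let $Z_i=e^{AU_i}V_i$, with $U_i$ uniform on $[0,1]$ and $V_i$ uniform on the unit sphere, all independent. Relabel so that $U_1>\dots>U_n$. Choose $y$ with $q\rho(y)>\eta$, and let $\lambda$ solve $\lambda'Z_i=y$ for $i\le q$.

Almost surely $\|\lambda\|\le Ce^{-AU_q}$, with $C$ independent of $A$. So $\lambda'Z_i\to0$ for $i>q$ as $A\to\infty$. Hence $\liminf_{A\to\infty}\beta_n\ge q\rho(y)>\eta$ almost surely.

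**b)** Call $t>0$ *admissible* if it satisfies the inequality that defines $c$. By Jensen's inequality and continuity, the admissible values form the interval $(0,c]$.

By Taylor expansion there is $y_0>0$ such that the inequality holds for $|y|\le y_0$ when $t\le1/2$, and such that $\rho(y_0)+\rho(-y_0)=-d<0$. For $|y|\ge y_0$, concavity gives $\rho(y)+\rho(-y)\le-d$. Since $\rho\le b$,
$$e^{t\rho(y)}+e^{t\rho(-y)}\le e^{tb}+e^{-t(b+d)},$$
which is below $2$ for small $t$. Thus $c>0$.

For $\mathbb P\in\mathcal S_q$ we have $Ee^{c\rho(\lambda'Z_1)}\le1$, so $J(x)\ge cx$. Put $N=\eta/(qb)\ge1$ and $\delta=6\log(eN)/N$, and recall that $cb\le\log2$.

* If $\delta>1/10$, then $c\eta\le42q\log(eN)$ and the bound is trivial.
* If $\delta\le1/10$, Theorem 1 applies. It gives $\Pr(\beta_n>\eta)\le N^{26q}e^{-c\eta+9\delta c\eta}$, and $9\delta c\eta\le38q\log(eN)$.

For $q=1$ we adapt the demi-supermartingale argument of Ming et al. (2026). Condition on the $|Z_i|$, so that the signs $\sigma_i$ are independent and uniform. For $y\ge0$, the function $h(y)=1-e^{c\rho(-y)}$ is nondecreasing with values in $[0,1]$, and $e^{c\rho(\pm y)}\le1\pm h(y)$. So for $\lambda\ge0$,
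$$\exp\Big\{c\sum_i\rho(\lambda Z_i)\Big\}\le\prod_i(1+\sigma_ih_i),\qquad h_i=h(\lambda|Z_i|).$$
Take finitely many increasing values of $\lambda$. Join the corresponding vectors $(h_i)$ by a path which starts at $0$ and increases one coordinate at a time. Let $M_0=1,M_1,\dots$ be the products along this path. Each is nondecreasing in every $\sigma_i$.

If step $l+1$ changes coordinate $i$, then $M_{l+1}-M_l$ equals $\sigma_i$ times a nonnegative function of the other signs. The indicator of $\{\max_{m\le l}M_m\le e^{c\eta}\}$ is nonincreasing in $\sigma_i$. Its product with $M_{l+1}-M_l$ therefore has nonpositive mean.

Consequently, the sequence stopped on first exceeding $e^{c\eta}$ has mean at most $1$, and $\Pr(\max_lM_l>e^{c\eta})\le e^{-c\eta}$. Exhaust the positive rationals, and treat $\lambda\le0$ in the same way.

**c)** The case $b=\infty$ follows from a), and the upper bound for $b<\infty$ follows from b). For the lower bound let $t>c$. There is $y$ such that
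$$\Lambda(s)=\log\tfrac12\big(e^{s\rho(y)}+e^{s\rho(-y)}\big)$$
is positive at $s=t$. Since $\Lambda$ is convex and $\Lambda(0+)\le0$, the number $x=\Lambda'(t)$ is positive.

Take $\mathbb P\in\mathcal S_q$ with first coordinate $\pm1$, and $\lambda=(y,0,\dots,0)'$. Then $J(x)\le tx-\Lambda(t)<tx$. Apply Theorem 2 with $n=\lceil(1+2\delta)\eta/x\rceil$. Let $\eta\to\infty$, then $\delta\to0$, and finally $t\downarrow c$. ◊

### A.5 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** We know that $c\le\min(1,(\log2)/b)$, so only admissibility has to be checked.

For χ², the value $1$ is admissible because $\cosh y\le e^{y^2/2}$. For clipped Kullback, $e^{\rho(y)}+e^{\rho(-y)}=2$ for all $y$.

For quasi-Kullback and $|y|<1$, Hölder's inequality combines the χ² and Kullback inequalities, so every $t\le1$ works. For $y\ge1$ the condition reduces to $t\rho(y)\le\log2$.

For Cressie–Read and $y\ge0$, put $u=\kappa\rho(y)\in[0,1)$. The explicit formula gives $\kappa\rho(-y)\le-u/(1-u)$. It remains to show that
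$$g(u)=2^u+2^{-u/(1-u)}\le2 .$$
The derivative $g'$ has the sign of $(u+u/(1-u))\log2+2\log(1-u)$. This expression vanishes at $0$. Its derivative is $(1+z^2)\log2-2z$ with $z=1/(1-u)$, which is first negative and then positive. So $g$ first decreases and then increases, and $g(0)=g(1-)=2$. ◊

**Proof of Proposition 2.** We always have $\beta_n^\flat\le\beta_n^0$. Suppose that $\beta_n^\flat\le\eta<\beta_n^0$ for some $\eta\le\eta_0$.

Choose $\lambda_1$ such that $t\mapsto\sum\log(1+t\lambda_1'Z_i)$ is nondecreasing on $[0,1]$ and exceeds $\eta$ at $t=1$. Necessarily $\max_i\lambda_1'Z_i>1$. Choose $t\in(0,1)$ such that the numbers $y_i=t\lambda_1'Z_i$ have maximum $1$. Then
$$\sum\log(1+y_i)\le\beta_n^\flat\le\eta_0,\qquad\sum\frac{y_i}{1+y_i}\ge0 .$$
On $(-1,1]$ we have $\log(1+y)-y/(1+y)\ge y^2/8$. Hence $\sum y_i^2\le8\eta_0$.

Let $\mu_1$ be the smallest eigenvalue of $n^{-1}\sum Z_iZ_i'$. The last inequality, together with $\max_i y_i=1$, forces
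$$\max_i\|Z_i\|^2\ge n\mu_1/(8\eta_0).$$
By truncation and Hoeffding's inequality, $\mu_1$ exceeds a positive constant outside an event of exponentially small probability. By Markov's inequality and the sixth moment, $\Pr(\max_i\|Z_i\|^2\ge an)=O(n^{-2})$ for each $a>0$. ◊
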